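# Estimating Separable Covariances of Functional Time Series under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the panel factor of a separable covariance can be estimated from a stationary Gaussian panel of functional time series of length $N$. The usual partial trace estimator needs weak dependence and can be inconsistent without it. Replacing traces by determinants, we obtain an estimator whose mean squared error is at most $c/N$ for every panel size and every nondegenerate temporal dependence, with $c$ an absolute constant. Long memory, hidden periodicities and singular spectra are all allowed. The proof rests on a determinant of the observations whose logarithm is never more variable than a sum of $N$ independent terms. We also show that if dependence inflates variances by a factor of at most $K$, the minimax rate is $\min(K/N,N^{-1/2})$, while partial traces attain no better than $(K/N)^{1/2}$. Consequences include a separability test with an explicit finite-sample critical value, and root-$N$ estimation of functional principal components under infill spatial sampling.

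## 1 Introduction

Consider a panel of curves $X_{ns}(t)$, where $n=1,\dots,N$ counts periods, $s=1,\dots,S$ labels the members of the panel, and $t$ is time within a period. Its covariance is *separable* if, at all lags $h$,
$$
\operatorname{Cov}(X_{ns}(t),X_{n+h,s'}(t'))=c_1(s,s')\,c_2^{(h)}(t,t').
$$
The panel factor $c_1$ then determines the correlations between members, the principal components of the panel, and the best linear prediction of one member from the others.

Constantinou, Kokoszka and Reimherr (2018), henceforth CKR, name more accurate estimation as one of the reasons for assuming separability. They derive a lag-by-lag test of it for dependent curves. Like Aston et al. (2017), they estimate $c_1$ by a partial trace of the sample covariance. Related methods for dependent data are developed by Dette et al. (2022, 2023) and Bai et al. (2026).

These methods start from sample covariances, so they need weak dependence conditions which, as CKR remark, cannot be checked. Such conditions look unavoidable. It has been understood since Yule (1926) and Bartlett (1935) that autocorrelation reduces the effective sample size of a sample correlation. Gaussian sample covariances lose the root-$N$ rate when the autocovariances are not square summable, and they are inconsistent when the spectral measure has an atom.

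We show that, for the panel factor, this loss is caused by the estimator. For stationary Gaussian panels we prove the following.

1. One explicit estimator converges at rate $N^{-1/2}$, uniformly over all panel sizes and all temporal covariances. The only requirement is that one scalar score series has a nonsingular covariance matrix, which may be arbitrarily ill conditioned.
2. For infinite-dimensional curves with variance inflation factor at most $K$, the minimax rate is $\min(K/N,N^{-1/2})$. It can be attained without knowing $K$. Partial traces miss it by a factor of order at least $N^{1/4}$ for every $K$.
3. Separability can be tested with a critical value of order $N^{-1/2}$ which is valid at every sample size and does not depend on the temporal covariance.

The closest earlier result is due to Franks et al. (2021). For *independent* matrix normal observations they obtain rates that are free of condition numbers and optimal up to logarithms. These include the rate $N^{-1}$ for the smaller factor when the other is very large. The endpoint $K=1$ of the second result is thus essentially theirs, and they track the dependence on $S$ in a stronger loss. Zhou (2014) treats a single dependent array under sparsity and eigenvalue conditions. Tyler's (1987) estimator allows an arbitrary temporal covariance whose eigenvectors are known. The finite-sample tests of Sung and Hoff (2025) and Masak et al. (2026) require independent replicates. We know of no earlier estimator that has been shown to be even uniformly consistent over all nonsingular stationary temporal covariances.

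Section 2 states the assumptions. Section 3 constructs the estimators and the test and gives the main results. Section 4 describes the implementation, and Section 5 gives two applications. The proofs are in the Supporting Information.

## 2 Assumptions and problem formulation

Let $\mathbb H_1$ and $\mathbb H_2$ be real separable Hilbert spaces with orthonormal bases $\{u_s\}$ and $\{v_j\}$. For a functional panel, $\mathbb H_1=\mathbb R^S$ and $\mathbb H_2=L^2([0,1])$, but we also allow $S=\infty$ and $\mathbb H_2=\mathbb R$. Write $\boldsymbol X_n=\sum_su_s\otimes X_{ns}$. The Hilbert–Schmidt norm is $\|\cdot\|_{\mathcal S}$, and $c,c'$ denote positive absolute constants which may change from line to line.

**Assumption 2.1.** The $\boldsymbol X_n$ form a stationary Gaussian sequence in $\mathbb H_1\otimes\mathbb H_2$ with unknown mean. We observe $\boldsymbol X_1,\dots,\boldsymbol X_N$, where $N\ge11$.

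With $C^{(h)}$ denoting the lag $h$ covariance operator, separability reads
$$
H_0:\quad C^{(h)}=C_1\,\widetilde\otimes\,C_2^{(h)}\ \text{ for all }h,\qquad \operatorname{Tr}(C_1)=1. \tag{2.1}
$$
The factor $C_1$ is common to all lags and may be singular. The partial trace estimator is $\widehat C_1=\operatorname{Tr}_2(\widehat C)/\operatorname{Tr}(\widehat C)$, where $\widehat C$ is the sample covariance.

Let $Y=\{Y_n\}$ be a centered stationary Gaussian sequence in $\mathbb H_2$ with autocovariances $C_2^{(h)}$. For $u\in\mathbb H_1$, put $X_n^u=\sum_s\langle u,u_s\rangle X_{ns}$. Under $H_0$,
$$
X^u-EX^u\ \overset{d}{=}\ \langle C_1u,u\rangle^{1/2}\,Y. \tag{2.2}
$$

**Definition 2.1.** A real stationary sequence is *nondegenerate* if the covariance matrix of $N$ consecutive terms is nonsingular.

This fails only when the spectral measure is supported on fewer than $N$ points. Every sequence other than a finite sum of sinusoids is therefore nondegenerate for all $N$. Some such condition is needed, because a series which is constant in $n$ amounts to a single observation.

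Our first two theorems do not restrict the dependence any further. The following classes serve to describe what can be gained when it is weak.

**Definition 2.2.** Let $\dim\mathbb H_2=\infty$ and $1\le K\le N$. The class $\mathcal P_K$ consists of the laws satisfying Assumption 2.1 and $H_0$ for which the covariance operator of $(Y_1,\dots,Y_N)$ is injective and
$$
\operatorname{Var}\Big(\sum_{n=1}^N\langle Y_n,w_n\rangle\Big)\le K\sum_{n=1}^N\operatorname{Var}\langle Y_n,w_n\rangle\qquad\text{for all }w_1,\dots,w_N\in\mathbb H_2. \tag{2.3}
$$

Inequality (2.3) holds with $K=1$ for independent curves and with $K=2m+1$ for $m$-dependent curves. By the Cauchy–Schwarz inequality, it always holds with $K=N$.

## 3 Derivation of the estimators and their justification

Call a functional $V\ge0$ of a time series a *scale functional* if $V(by+\mu)=b^2V(y)$ for all real $b$ and all constant sequences $\mu$. By (2.2), $V(X^u)$ has the law of $\langle C_1u,u\rangle V(Y)$. To estimate $C_1$, it is therefore enough to find a $V$ for which $V(Y)$ has a small relative spread. The value around which it concentrates is irrelevant. The partial trace corresponds to the sample variance, which one strong sinusoid can dominate.

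For a circulant covariance matrix, the periodogram ordinates are independent, and their geometric mean would serve (cf. Davis and Jones, 1968). This fails for general stationary series, because a sinusoid off the Fourier grid leaks into every ordinate. We need a statistic on which a sinusoid of *any* frequency has little influence.

Let $d=\lfloor(N+1)/4\rfloor$, and relabel the first $4d-1$ terms of a real series as $y_t$, $|t|\le2d-1$. Put
$$
y_t'=y_{t+1}-y_{t-1},\qquad y_t''=y_{t+1}-2y_t+y_{t-1}.
$$
For a sequence $z$, define the $d\times d$ matrix
$$
M(z)=\big[z_{i+j}+z_{i-j}+z_{j-i}+z_{-i-j}\big]_{0\le i,j<d}.
$$
Every sinusoid is mapped by $M$ to a matrix of rank at most one. Our scale functional is
$$
V_0(y)=\big|\det M(y')\,\det M(y'')\big|^{1/d}. \tag{3.1}
$$
Let $\eta_1,\eta_2,\dots$ be independent copies of $\log|g|-E\log|g|$, where $g$ is standard normal.

**Theorem 3.1.** *Let $y$ be any real stationary Gaussian sequence. Either $V_0(y)=0$ a.s. or $V_0(y)>0$ a.s., and the latter holds if $y$ is nondegenerate. In the latter case, $L=\log V_0(y)$ satisfies*
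$$
E\,\psi(L-EL)\le E\,\psi\Big(\frac1d\sum_{j=1}^{4d-2}\eta_j\Big) \tag{3.2}
$$
*for every convex $\psi:\mathbb R\to\mathbb R$. In particular, for all $x>0$,*
$$
\operatorname{Var}(L)\le\frac{2\pi^2}{N-2},\qquad P\Big(|L-EL|>\pi\sqrt{x/d}+x/d\Big)\le2e^{-x}. \tag{3.3}
$$

The logarithm of the sample variance of $N$ *independent* normal observations has variance close to $2/N$. Arbitrary dependence thus costs at most a factor of about $\pi$ in the standard error.

We pass from a scale functional to an operator by polarization, as in Gnanadesikan and Kettenring (1972). Put $\sigma_s=V(X^{u_s})^{1/2}$. If $\sigma_s\sigma_{s'}=0$, set $a_{ss'}=0$. Otherwise, let $\theta$ be the largest number of the form $2^k$, $k\in\mathbb Z$, not exceeding $\sigma_s/\sigma_{s'}$, and set
$$
a_{ss'}=\frac{V(X^{u_s+\theta u_{s'}})-V(X^{u_s-\theta u_{s'}})}{4\theta},\quad\text{truncated to }[-\sigma_s\sigma_{s'},\sigma_s\sigma_{s'}]. \tag{3.4}
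$$
Note that $a_{ss}=\sigma_s^2$. The *estimator generated by $V$* is the operator with entries $a_{ss'}/\sum_r\sigma_r^2$, where $0/0=0$. Let $\widetilde C_{1,0}$ be the estimator generated by $V_0$, applied to the scores of the curves in the direction $v_1$.

**Theorem 3.2.** *Suppose Assumption 2.1 and $H_0$ hold, and $\{\langle Y_n,v_1\rangle\}$ is nondegenerate. Then, for every $S\le\infty$,*
$$
E\|\widetilde C_{1,0}-C_1\|_{\mathcal S}^2\le144\big(e^{\pi^2/(d-2)}-1\big)\le\frac cN .
$$

This estimator uses one score per curve. Under weak dependence, many scores can be used together. Let $V_q$ be the $q$th root of the determinant of the sample covariance matrix of the scores in the directions $v_1,\dots,v_q$. Let $\widetilde C_{1,q}$ be the estimator generated by $V_q$.

To choose among these estimators, we use the method of Lepski (1990). Fix $\lambda\ge1$. Let $\mathcal B_0$ be the closed Hilbert–Schmidt ball with center $\widetilde C_{1,0}$ and radius $\lambda N^{-1/2}$. For powers of two $q<N$, let $\mathcal B_q$ be the ball with center $\widetilde C_{1,q}$ and radius $\lambda/q$. Intersect $\mathcal B_0,\mathcal B_1,\mathcal B_2,\mathcal B_4,\dots$ in this order for as long as the intersection remains nonempty. Let $\check C_1$ be the element of smallest norm in the resulting set.

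**Theorem 3.3.** *Let $2\le S\le\infty$, $1\le K\le N$ and $\rho=\min(K/N,N^{-1/2})$.*

*(a) With the infimum taken over all estimators,*
$$
c'\rho^2\le\inf_{\bar C_1}\ \sup_{\mathcal P_K}E\|\bar C_1-C_1\|_{\mathcal S}^2\le c\rho^2 .
$$

*(b) The estimator $\check C_1$, which does not use $K$, satisfies*
$$
\sup_{\mathcal P_K}P\big(\|\check C_1-C_1\|_{\mathcal S}>c\lambda\rho\big)\le c/\lambda^2 .
$$

*(c) The partial trace estimator satisfies $\ \sup_{\mathcal P_K}E\|\widehat C_1-C_1\|_{\mathcal S}^2\ge K/(4N)$.*

Up to $K=\sqrt N$, the optimal error is the reciprocal of the effective sample size $N/K$, rather than of its square root. Beyond that point, stronger dependence does no further harm.

We now turn to testing. Fix finite sets $\mathcal U\subset\mathbb H_1$ and $\mathcal V\subset\mathbb H_2$, and let $L(u,v)$ be $\log V_0$ of the series $\langle\boldsymbol X_n,u\otimes v\rangle$. Under $H_0$, the two-way table $EL(u,v)$ is additive. For a table $f$ on $\mathcal U\times\mathcal V$, define its largest interaction by
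$$
I(f)=\max_{u,u',v,v'}|f(u,v)-f(u',v)-f(u,v')+f(u',v')| .
$$
Put $x=\log(2|\mathcal U||\mathcal V|/\alpha)$ and $\tau=\pi\sqrt{x/d}+x/d$. We reject $H_0$ if all $L(u,v)$ are finite and $I(L)>4\tau$.

**Theorem 3.4.** *Suppose Assumption 2.1 holds.*

*(a) Under $H_0$, the probability of rejection is at most $\alpha$.*

*(b) Suppose all the score series are nondegenerate. If $I(EL)>8\tau$, the probability of rejection is at least $1-\alpha$. If, for each $v$, their autocorrelation functions do not depend on $u$, then $I(EL)$ equals the largest interaction of the table $\log\operatorname{Var}\langle\boldsymbol X_n,u\otimes v\rangle$.*

In the last case, which covers the simulation designs of CKR, the test detects departures of order $N^{-1/2}$ however strong the dependence is. This order cannot be improved even for independent data, since multiplying the variance of one independent score by $1+\delta$ produces a Kullback–Leibler divergence of order $N\delta^2$. We do not claim consistency against every nonseparable alternative.

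**Remark 3.1.** An omnibus test is available if $C^{(h)}=r(h)C$, with $r$ an unknown nondegenerate autocorrelation function. Apply Theorem 3.2 with $\mathbb H_1\otimes\mathbb H_2$ as the first space and $\mathbb R$ as the second. This estimates $C/\operatorname{Tr}(C)$ with mean squared error at most $c/N$. Reject if the estimate is farther than $\sqrt{c/(\alpha N)}$ from the set of separable operators. By Markov's inequality, the level is at most $\alpha$, and the power is at least $1-\alpha$ whenever the true distance exceeds twice this threshold.

**Remark 3.2.** Gaussianity cannot simply be dropped. Let $G$ be an $S\times S$ matrix with iid $N(0,C_1)$ columns. Let $\boldsymbol Z_n$ be iid centered Gaussian panels with iid members, independent of $G$. Then $G\boldsymbol Z_n$ is stationary, has all moments, and satisfies (2.1). Its law depends on $C_1$ only through $S$ vectors, so no estimator is consistent.

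## 4 Details of implementation

The estimator of Theorem 3.2 and the test of Theorem 3.4 involve no bandwidth and no long-run covariance.

**Procedure 4.1.**

1. Choose the directions in $\mathbb H_2$ independently of the data, and compute the scores. Integrated series should be differenced first.
2. For each member $s$ and each direction, form the matrices $M(y_s')$ and $M(y_s'')$. The matrices for combinations of members follow by linearity.
3. Evaluate $\log V_0$ from log-determinants.
4. To test $H_0$, compare $I(L)$ with $4\tau$.
5. To estimate $C_1$, compute (3.4) and normalize the trace. Projecting the result onto the convex set of covariance matrices of trace one cannot increase the error.

Given the scores, the estimator requires $O(S^2N^3)$ operations. Determinants draw information from components of small variance. They therefore rely on (2.1) holding for those components too, and nonseparable measurement error or rounding can bias them. We have not studied this effect or the numerical performance of the procedure.

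## 5 Applications to spurious correlation and spatial data

The first application is to Yule's problem of correlating two autocorrelated series.

**Corollary 5.1.** *Let $x$ and $y$ be jointly stationary, Gaussian and nondegenerate, with a common autocovariance $\gamma(h)$ and cross-covariance $\varrho\gamma(h)$, $|\varrho|<1$. Then*
$$
\hat z=\tfrac12\log\{V_0(x+y)/V_0(x-y)\}
$$
*is unbiased for $\operatorname{artanh}\varrho$, and $\operatorname{Var}(\hat z)\le\pi^2/(N-2)$, whatever $\gamma$ is.*

The second application exchanges the roles of space and time. Hörmann and Kokoszka (2013) show that the empirical functional principal components of spatially indexed curves can be inconsistent when the sites cluster, as they do under infill sampling. For separable Gaussian fields on a grid, the root-$N$ rate can nevertheless be attained.

**Corollary 5.2.** *Let $X(\mathbf s)$, $\mathbf s\in\mathbb R^p$, be a stationary Gaussian field of curves with covariance $r(\mathbf s-\mathbf s')C_2$, where $\operatorname{Tr}(C_2)=1$. Suppose it is observed at the $N$ sites of a cubic grid with any spacing, and that the matrix $[r(\mathbf s_a-\mathbf s_b)]$ is nonsingular. There is an estimator, not depending on $r$, with $E\|\widetilde C_2-C_2\|_{\mathcal S}^2\le c_p/N$, where $c_p$ depends only on $p$.*

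By the usual perturbation bound, the eigenfunctions belonging to simple positive eigenvalues inherit this rate.

# Supporting Information

## A Proofs of the results of Section 3

The proof of Theorem 3.1 uses three known ideas. Representing finitely many autocovariances by finitely many sinusoids goes back to Carathéodory; see Pisarenko (1973). Sen and Virág (2011) study Toeplitz matrices with iid entries through independent low-rank perturbations. The argument for the first lemma is the crossing criterion of Karlin and Novikoff (1963). Below, $g,g_1,g_2,\dots$ are independent standard normal.

**Lemma A.1.** *If $(a,b)\in\mathbb R^2\setminus\{0\}$ and $\psi$ is convex, then*
$$E\psi\big(\log|a+bg|-E\log|a+bg|\big)\le E\psi(\eta_1).$$

*Proof.* For $b=0$ this is Jensen's inequality, so we may take $b=1$ and $a\ge0$. Choose $\beta>0$ with $E\log|a+g|=E\log|\beta g|$. After translating $\psi$, we must show that $E\psi(\log|a+g|)\le E\psi(\log|\beta g|)$.

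The densities of $|a+g|$ and $|\beta g|$ on $(0,\infty)$ are
$$f(x)\propto e^{-x^2/2}\cosh(ax),\qquad f_0(x)\propto e^{-x^2/(2\beta^2)}.$$
Since $\tanh(ax)/x$ is nonincreasing, $\log(f/f_0)$ is a concave function of $x^2$. Hence $\{f\ge f_0\}$ is an interval, necessarily of positive length.

If this interval has at most one endpoint in $(0,\infty)$, the two laws are stochastically ordered. They have the same mean logarithm, so they coincide.

Otherwise, let $x_1<x_2$ be the endpoints, and let $\ell$ be the affine function equal to $\psi$ at $\log x_1$ and $\log x_2$. By convexity, $(\psi-\ell)(\log x)\,\{f(x)-f_0(x)\}\le0$ for all $x$. Also $\int\ell(\log x)\{f(x)-f_0(x)\}\,dx=0$. Integration gives the claim. ∎

**Lemma A.2.** *Let $Q$ be a nonzero real polynomial in $k$ variables which is affine in each variable. Then $F=\log|Q(g_1,\dots,g_k)|$ is integrable, and $E\psi(F-EF)\le E\psi(\eta_1+\dots+\eta_k)$ for every convex $\psi$.*

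*Proof.* The positive part of $F$ is integrable. That $EF>-\infty$ follows by induction on $k$ from $E\log|a+bg|\ge\log|b|+E\log|g|$.

Let $\mathcal F_j=\sigma(g_1,\dots,g_j)$, and let $E_j$ denote integration over $g_j$ alone. Then $F-EF=\sum_jD_j$, where
$$D_j=E[F\mid\mathcal F_j]-E[F\mid\mathcal F_{j-1}]=E[F-E_jF\mid\mathcal F_j].$$
Take the $\eta_i$ independent of the $g_i$, and put $w=\sum_{i<j}D_i+\sum_{i>j}\eta_i$. Then
$$E\psi(w+D_j)\le E\psi(w+F-E_jF)\le E\psi(w+\eta_j).$$
The first inequality is the conditional Jensen inequality. The second is Lemma A.1, applied with all variables except $g_j$ held fixed. Using these inequalities for $j=k,k-1,\dots,1$ replaces each $D_j$ by $\eta_j$. ∎

**Proof of Theorem 3.1.** Let $z$ be a centered stationary Gaussian sequence with spectral measure $\nu$. The matrix $M(z)$ depends only on $z_t^+=z_t+z_{-t}$, $0\le t\le2d-2$, and
$$Ez_s^+z_t^+=4\int\cos(s\omega)\cos(t\omega)\,\nu(d\omega).$$
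The integrand is a polynomial in $\cos\omega$ of degree at most $4d-4$.

By Gauss quadrature (Szegő, 1975, Section 3.4), every finite positive measure on $[-1,1]$ has the same moments up to order $4d-3$ as some positive measure on at most $2d-1$ points of $[-1,1]$. Apply this to the image of $\nu$ under the cosine, obtaining nodes $\cos\omega_k$ and weights $w_k\ge0$. Then $(z_t^+)_t$ has the law of $(2\sum_k\sqrt{w_k}\,g_k\cos t\omega_k)_t$, and so
$$
M(z)\ \overset d=\ 4\sum_{k=1}^{2d-1}\sqrt{w_k}\;g_k\;b_kb_k^T,\qquad b_k=(\cos j\omega_k)_{0\le j<d}. \tag{A.1}
$$
Each $g_k$ multiplies a matrix of rank at most one. The determinant is therefore affine in each $g_k$.

Both $y'$ and $y''$ are centered, stationary and Gaussian. The matrix $M(y')$ is a function of the differences $y_t-y_{-t}$, and $M(y'')$ is a function of the sums $y_t+y_{-t}$. By stationarity, these two families are uncorrelated, hence independent. Thus $\det M(y')\det M(y'')$ has the law of a polynomial in $4d-2$ independent standard normals which is affine in each of them. It vanishes either identically or with probability zero. In the second case, Lemma A.2 gives (3.2).

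If $y$ is nondegenerate, each of the vectors $(y_t')_{|t|\le2d-2}$ and $(y''_t)_{|t|\le2d-2}$ has a density. The polynomial $\det M(z)$ is nonzero, because $z_t=1\{t=0\}$ gives $M(z)=\operatorname{diag}(4,2,\dots,2)$. Hence $V_0(y)>0$ a.s.

We have $E|g|^\xi=2^{\xi/2}\Gamma((1+\xi)/2)/\Gamma(1/2)$. The product formula for the gamma function then gives, for $|\xi|<1$,
$$
\log Ee^{\xi\eta_1}=\sum_{j\ge0}\Big\{\frac{\xi}{2j+1}-\log\Big(1+\frac{\xi}{2j+1}\Big)\Big\}\le\frac{\pi^2\xi^2}{16(1-|\xi|)}, \tag{A.2}
$$
and $\operatorname{Var}(\eta_1)=\pi^2/8$. Therefore $\operatorname{Var}(L)\le\pi^2/(2d)\le2\pi^2/(N-2)$.

By (3.2) and (A.2), $d(L-EL)$ is sub-gamma with variance factor $\pi^2d/2$ and scale one. The tail bound in (3.3) is the corresponding Chernoff bound (Boucheron et al., 2013, Section 2.4). ∎

**Lemma A.3.** *Suppose (2.2) holds and $V$ is a scale functional with $E(V(Y)/\kappa-1)^2\le\varepsilon^2$ for some $\kappa>0$. Then the estimator $\widetilde C_1$ generated by $V$ satisfies $E\|\widetilde C_1-C_1\|^2_{\mathcal S}\le144\varepsilon^2$.*

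*Proof.* The estimator is unchanged when $V$ is rescaled, so take $\kappa=1$. Let $c_{ss'}$ be the entries of $C_1$. If $c_{ss}c_{s's'}=0$, then $a_{ss'}=c_{ss'}=0$ a.s. Otherwise, put
$$m=(c_{ss}c_{s's'})^{1/2},\qquad D=\max\big(|\sigma_s^2/c_{ss}-1|,\ |\sigma_{s'}^2/c_{s's'}-1|\big),$$
so that $ED^2\le2\varepsilon^2$.

If $D>1/2$, then $|a_{ss'}-c_{ss'}|\le m(2+D)\le5mD$.

If $D\le1/2$, then $\theta(c_{s's'}/c_{ss})^{1/2}$ lies in $(1/(2\sqrt3),\sqrt3\,]$. This leaves a nonrandom set $\Theta$ of at most three values for $\theta$. For a fixed $\theta\in\Theta$, let $e_\theta$ be the untruncated quotient in (3.4) minus $c_{ss'}$. By (2.2),
$$(Ee_\theta^2)^{1/2}\le\varepsilon\,\frac{c_{ss}+\theta^2c_{s's'}}{2\theta}\le2m\varepsilon .$$
Truncation adds at most $(|c_{ss'}|-\sigma_s\sigma_{s'})_+\le mD$ to the error.

In both cases, $|a_{ss'}-c_{ss'}|\le\max_{\theta\in\Theta}|e_\theta|+5mD$. Hence
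$$E(a_{ss'}-c_{ss'})^2\le(2\sqrt3+5\sqrt2)^2m^2\varepsilon^2\le121\,c_{ss}c_{s's'}\,\varepsilon^2 .$$
Write $a=[a_{ss'}]$. Summation gives $E\|a-C_1\|_{\mathcal S}^2\le121\varepsilon^2$, and Minkowski's inequality gives $E(\operatorname{Tr}a-1)^2\le\varepsilon^2$. The truncation ensures that $\|\widetilde C_1\|_{\mathcal S}\le1$, so $\|\widetilde C_1-a\|_{\mathcal S}\le|\operatorname{Tr}a-1|$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 to $y_n=\langle Y_n,v_1\rangle$, and put $W=e^{L-EL}$. By Jensen's inequality, $EW\ge1$. By (3.2) and (A.2) with $\xi=2/d$, $EW^2\le e^{\pi^2/(d-2)}$. Hence $E(W-1)^2\le e^{\pi^2/(d-2)}-1$, and Lemma A.3 applies with $\kappa=e^{EL}$. ∎

**Lemma A.4.** *There is an absolute constant $c_0\in(0,1)$ such that, on $\mathcal P_K$ and for $1\le q\le c_0N/K$,*
$$E\|\widetilde C_{1,q}-C_1\|_{\mathcal S}^2\le cK/(Nq).$$

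*Proof.* An invertible linear transformation of the $q$ scores multiplies $V_q(Y)$ by a constant. We may therefore assume that the $N\times q$ matrix $Z$ of scores of $Y$ has $N(0,I_q)$ rows. Let $R$ be $N^{-1/2}Z$ with its column means removed. Then $V_q(Y)=\prod_js_j^{2/q}$, where the $s_j$ are the singular values of $R$.

By (2.3), $R$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt{K/N}$, when matrices carry the Frobenius norm. For a unit vector $w$, we have $1-K/N\le E|Rw|^2\le1$. The Gaussian Poincaré inequality gives $\operatorname{Var}|Rw|\le K/N$, so $1-2K/N\le E|Rw|\le1$. For small $c_0$, Gaussian concentration now yields
$$P\big(\big||Rw|^2-1\big|>1/4\big)\le2e^{-cN/K}.$$
Take a union bound over a $1/4$-net of the unit sphere with at most $9^q$ points. If $c_0$ is small enough, then $\|R^TR-I\|_{op}\le1/2$ outside an event of probability at most $2e^{-c'N/K}$.

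Define $V^*$ like $V_q(Y)$, but with each $s_j$ truncated to $[1/2,2]$. Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm, so $V^*$ is a $(16/\sqrt q)$-Lipschitz function of $R$. Hence $\operatorname{Var}(V^*)\le256K/(Nq)$. Moreover, $\kappa=EV^*\ge1/4$.

Outside the exceptional event, $V^*=V_q(Y)$. By the arithmetic–geometric mean inequality, $V_q(Y)\le(Nq)^{-1}\sum_{n,j}Z_{nj}^2$, so $EV_q(Y)^4\le Eg^8$. The Cauchy–Schwarz inequality therefore gives
$$E(V_q(Y)-V^*)^2\le c\,e^{-c'N/(2K)}\le c(K/N)^2\le cK/(Nq).$$
Now apply Lemma A.3. ∎

**Proof of Theorem 3.3.**

*Upper bound in (a).* Theorem 3.2 gives the bound $c/N$, which suffices if $K>c_0N$. Otherwise, Lemma A.4 with $q=\lfloor c_0N/K\rfloor$ also gives the bound $cK^2/N^2$.

*Part (b).* By Markov's inequality, $P(C_1\notin\mathcal B_0)\le c/\lambda^2$, and $P(C_1\notin\mathcal B_q)\le cKq/(N\lambda^2)$ for $1\le q\le c_0N/K$. Over powers of two, these bounds sum to at most $c/\lambda^2$. If $C_1$ belongs to all these balls, so does $\check C_1$. The error is then at most the smallest of their diameters, which is at most $c\lambda\rho$.

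For the two lower bounds we take $S=2$. Further members of the panel can be set to zero. For $1\le k\le N$, define the autocorrelation function
$$r_k(h)=\frac1k\sum_{j=1}^k\cos\frac{\pi h(2j-k-1)}{N}.$$
Its frequencies are symmetric about zero and differ by multiples of $2\pi/N$. Its $N\times N$ Toeplitz matrix is therefore $(N/k)\Pi_k$, where $\Pi_k$ is an orthogonal projection of rank $k$. We also fix an injective covariance operator $\Lambda$ on $\mathbb H_2$ with norm at most one.

*Part (c).* Put $k=\max(2,\lceil N/K\rceil)$, so that $N/K\le k\le2N/K$. Let $C_1=I/2$ and $Y_n=y_nv_1$, where $y$ has autocovariance $r_k$. Then $\operatorname{Tr}_2(\widehat C)$ has the law of $\sum_{j\le k}\mu_j\zeta_j\zeta_j^T$, with iid $\zeta_j\sim N(0,I_2)$ and constants $\mu_j\ge0$ not all zero.

Thus $\widehat C_1$ has the law of $\sum_{j\le k}p_je_je_j^T$, where $\sum p_j=1$ and the $e_j$ are iid uniform unit vectors, independent of the weights $p_j$. It follows that
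$$E\|\widehat C_1-I/2\|^2_{\mathcal S}=\tfrac12E\sum_jp_j^2\ge\frac1{2k}\ge\frac K{4N}.$$
Adding independent iid $N(0,\epsilon^2\Lambda)$ curves to $Y$ gives a law in $\mathcal P_K$. Let $\epsilon\to0$ and use bounded convergence.

*Lower bound in (a).* We compare the panel factors $A_0$ and $A_\delta$, where $A_\delta=\operatorname{diag}(1+\delta,1-\delta)/2$. The panel consists of two independent copies of $Y$, multiplied by $\sqrt{(1\pm\delta)/2}$. We construct a prior on the law of $Y$ under which the data carry little information about $\delta$. For independent data, the limited value of additional scores was established by Franks et al. (2021).

*Step 1: hiding a small component.* Fix $i\ge1$ and consider a sequence of the form
$$
\sum_{j=1}^{p}Z_{nj}\phi_j+\epsilon U_n. \tag{A.3}
$$
Here $Z$ and $U$ are independent centered stationary Gaussian sequences, with $Z_n\in\mathbb R^p$ and $U_n\sim N(0,\Lambda^{i+1})$. The curves $\phi_j$ are parameters, with independent $N(0,\Lambda^i)$ priors.

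Stack the $2N$ curves of the corresponding panel as $\mathbf Z\phi+\epsilon\mathbf U$, where $\mathbf Z$ is a $2N\times p$ matrix. Suppose that $\mathbf U=\mathbf Z\mathbf Z^+\mathbf U$ a.s., where $\mathbf Z^+$ is the Moore–Penrose inverse. The panel then equals $\mathbf Z(\phi+\epsilon\mathbf Z^+\mathbf U)$.

Since $E\|\Lambda^{-i/2}U_n\|^2=\operatorname{Tr}(\Lambda)<\infty$, the shift $\mathbf Z^+\mathbf U$ lies a.s. in the Cameron–Martin space of the prior. Condition on $(\mathbf Z,\mathbf U)$, and use the Cameron–Martin theorem and bounded convergence. This shows that, after averaging over the prior, the law of the panel tends to that of $\mathbf Z\phi$ in total variation as $\epsilon\to0$.

*Step 2: two sequences of the form (A.3).* Put $k=\min(N,\lceil2N/K\rceil)$, so that $k\le3N/K$.

For $Y^{(1)}$, take $i=1$ and $p=2k$. Let the coordinates of $Z$ be independent with autocovariance $r_k$, and let $U$ have autocovariance $r_k(h)\Lambda^2$. The $2k$ columns of $\mathbf Z$ a.s. span $\mathbb R^2\otimes\operatorname{range}(\Pi_k)$, so Step 1 applies. The matrix $\mathbf Z$ is a fixed linear function of $2k^2$ iid $N(0,A_\delta)$ vectors.

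For $Y^{(2)}$, take $i=3$ and $p=2N$. Let the $U_n$ be iid, and let $Z_{nj}=w_{n+j}$, where $w$ is standard Gaussian white noise. The square matrix $\mathbf Z$ is a fixed linear function of fewer than $3N$ iid $N(0,A_\delta)$ vectors. Its determinant is a nonzero polynomial in them, because the values $1\{t=sN+1\}$ for the noise of member $s$ give a permutation matrix. So $\mathbf Z$ is a.s. invertible, and Step 1 applies again.

Take the two sequences and their priors independent. Set $J=2k^2+3N$ and $\delta^2=1/(8J)$. Choose $\epsilon>0$ so that the distance in Step 1 is at most $1/32$ for both sequences and both panel factors.

*Step 3: membership in $\mathcal P_K$.* Put $Y=Y^{(1)}+\beta Y^{(2)}$. If $k=N$, take $\beta=0$. The $N$ curves are then iid with an injective covariance, so the law is in $\mathcal P_K$.

If $k<N$, then $K>2$ and $N/k+1\le K$. For any $\beta>0$, the iid term in $Y^{(2)}$ makes the covariance of $(Y_1,\dots,Y_N)$ injective. The lag zero covariances $B_1$ and $B_2$ of the two sequences satisfy
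$$B_1\succeq\epsilon^2\Lambda^2,\qquad B_2\preceq\Big(\sum_j\|\Lambda^{-1}\phi_j^{(2)}\|^2+\epsilon^2\Big)\Lambda^2,$$
and the sum is a.s. finite. For small $\beta>0$, the event $\beta^2NB_2\preceq B_1$ therefore has prior probability at least $15/16$. On this event,
$$\operatorname{Var}\Big(\sum_n\langle Y_n,w_n\rangle\Big)\le\sum_n\Big\langle\Big(\frac NkB_1+\beta^2NB_2\Big)w_n,w_n\Big\rangle\le K\sum_n\langle B_1w_n,w_n\rangle,$$
which implies (2.3). We condition the prior on this event.

*Step 4: conclusion.* The Kullback–Leibler divergence of $N(0,A_\delta)$ from $N(0,A_0)$ is $-\frac12\log(1-\delta^2)\le\delta^2$. By Pinsker's inequality, their $J$-fold products are within $1/4$ in total variation. The two mixtures of laws in $\mathcal P_K$ are therefore within $1/4+4/32+2/16=1/2$.

By Le Cam's two-point inequality, every estimator has maximal risk at least
$$\frac{\|A_\delta-A_0\|_{\mathcal S}^2}{16}=\frac1{256J}\ge c'\min\Big(\frac{K^2}{N^2},\frac1N\Big).\qquad\blacksquare$$

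**Proof of Theorem 3.4.** If $V_0=0$ a.s. for one of the series, the test does not reject. Otherwise, (3.3) and a union bound show that $\max_{u,v}|L(u,v)-EL(u,v)|\le\tau$ with probability at least $1-\alpha$. On this event, $|I(L)-I(EL)|\le4\tau$. This gives the power statement.

If the autocorrelations do not depend on $u$, then, because $V_0$ is a scale functional,
$$EL(u,v)=\log\operatorname{Var}\langle\boldsymbol X_n,u\otimes v\rangle+b(v)$$
for some function $b$, which cancels in every interaction. This completes (b).

Under $H_0$, the autocorrelations do not depend on $u$, and the variances factor. Hence $I(EL)=0$, which proves (a). ∎

## B Proofs of the results of Section 5

**Proof of Corollary 5.1.** The sequences $x+y$ and $x-y$ are independent, with autocovariances $2(1+\varrho)\gamma$ and $2(1-\varrho)\gamma$. Hence $2\hat z$ has the law of
$$\log\frac{1+\varrho}{1-\varrho}+L_1-L_2,$$
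where $L_1$ and $L_2$ are independent copies of $\log V_0(x)$. Now apply (3.3). ∎

**Proof of Corollary 5.2.** The claim is trivial for bounded $N$, so assume that $d=\lfloor N^{1/p}/4\rfloor$ satisfies $d^p\ge8$. Index the sites by $\mathbb Z^p$, with the origin at a central site. For a scalar field $y$, let $z$ be its first difference along the first axis. Define $M(z)$ as in Section 3, now with $i,j\in\{0,\dots,d-1\}^p$, and put $V(y)=|\det M(z)|^{2/d^p}$. This is a scale functional.

Let $y$ be Gaussian with covariance $r$, and let $\nu$ be the spectral measure of $z$. As in the proof of Theorem 3.1, $V(y)>0$ a.s. The law of $M(z)$ is determined by the integrals $\int\cos(h\cdot\omega)\,\nu(d\omega)$ with $|h|_\infty\le4d-4$. By Carathéodory's theorem on convex hulls, a positive measure with at most $(8d)^p$ atoms has the same integrals.

Thus (A.1) holds with at most $(8d)^p$ terms and $b_k=(\cos(j\cdot\omega_k))_j$. Put $W=V(y)/\exp(E\log V(y))$. Lemma A.2 and (A.2) with $\xi=4/d^p$ give
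$$E(W-1)^2\le EW^2-1\le\exp\{8^p\pi^2/(d^p-4)\}-1\le c_p/N .$$
Finally, the centered field $\langle X(\mathbf s),v\rangle$ has the law of $\langle C_2v,v\rangle^{1/2}y$, which is the analog of (2.2). Apply Lemma A.3 with the space of curves in the role of $\mathbb H_1$. ∎
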